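# A Gap Theorem for Extensional Semantics of Sets of Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Nagy, Reps, and D'Antoni showed that their vector-state semantics is the coarsest compositional semantics that captures all single-input properties of a set of programs. We ask how far this semantics can be weakened or strengthened. We consider nonempty, grammar-defined sets of statements in their integer while-language, and *extensional* semantics, which depend only on the functions that the programs compute. We prove that every compositional extensional semantics is constant, is equivalent to the vector-state semantics, or refines one of two specific semantics, one for termination and one for realizability. On sets of terminating programs, this leaves exactly three possibilities: record nothing, record the behavior on finite vectors, or record the exact set of functions computed. Consequently, any compositional semantics that determines even one extensional property beyond the reach of finite vectors must distinguish all extensionally different terminating sets. Once divergence is allowed, each of the two upper cases contains continuum many semantics. The classification also binds complete compositional Hoare-style logics with extensional judgments, even when proofs may split a set into regular pieces.

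## 1 Introduction

This paper asks which compositional semantics exist for sets of imperative programs.

**Example 1 (One Property Beyond Finite Vectors).** The following grammar, adapted from [8], generates lookup tables:

$$S ::= x := E \mid \mathsf{if}\ y == E\ \mathsf{then}\ x := E\ \mathsf{else}\ S \qquad\qquad E ::= 0 \mid E+1 \mid E-1$$

No program in $S$ is equivalent to $x := y$, because each assigns only finitely many values to $x$. Yet on any finite collection of inputs, some program in $S$ agrees with $x := y$. How much must a compositional semantics record in order to tell, for every set of programs, whether it contains a program equivalent to $x := y$?

*The Known Lower Bound.* Kim et al. [9] order semantics by *granularity*: one semantics is finer than another if it determines the other. Their *vector-state semantics* $\mathbf v$ records the output vectors that individual programs in a set produce on finite vectors of inputs. They prove that $\mathbf v$ is the coarsest compositional semantics that determines the possible outputs of a set on every single input. Their *program-aware semantics* $\mathbf{aw}$ records the exact set of functions computed.

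This result leaves room for improvement in two directions. A framework that supports only a few properties might be built on a compositional semantics much coarser than $\mathbf v$. A framework for Example 1 might be built on one only slightly finer than $\mathbf v$. Both possibilities are instances of one problem:

> *Determine which **compositional** semantics for **sets of programs** are coarser than the program-aware semantics.*

*The Gap.* We call a semantics *extensional* if it is coarser than $\mathbf{aw}$. Throughout, we use the language of [9], which has unbounded integers and an unlimited supply of variables, and we compare semantics on nonempty, grammar-defined sets of statements.

The answer involves two further semantics. The *termination semantics* $\mathbf m$ records which computable tests halt on every program in the set. The *realizability semantics* $\mathbf r$ records which partial computable functions are extended by some program in the set. Our main result (Theorem 10) is the following.

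> *Every compositional extensional semantics is constant, is equivalent to $\mathbf v$, or is at least as fine as $\mathbf m$ or $\mathbf r$.*

On sets of terminating programs, both $\mathbf m$ and $\mathbf r$ coincide with $\mathbf{aw}$. Thus neither improvement is possible. Weakening $\mathbf v$ at all loses everything, and strengthening it at all yields the full program-aware semantics on terminating sets. The theorem assumes no monotonicity, continuity, or computability of the semantics.

```
            aw
           :  :
         vt    r
        :  \  /
       m    v
        \  /
         ⊥
```

**Fig. 1.** Compositional extensional semantics, finest at the top. Here $\bot$ is the constant semantics and $\mathbf{vt}$ is the divergence-aware vector-state semantics of [9]. No compositional semantics lies strictly inside a solid edge. Continuum many lie between $\mathbf m$ and $\mathbf{vt}$, and between $\mathbf r$ and $\mathbf{aw}$.

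*Contributions.* In the setting above, we prove the following.

- Every sequential oracle computation on finitely many variables can be carried out by a program context that restores all of its scratch variables (§4).
- Compositional extensional semantics obey the gap theorem. This gives a lower bound for *every* compositional semantics, extensional or not, that determines a single nonconstant extensional property (§5.3).
- The two upper cases of the theorem each contain continuum many semantics. In both cases, comparing the denotations of two grammars is strictly higher in the arithmetical hierarchy than it is for $\mathbf v$ (§5.4).
- The gap theorem applies to complete compositional logics with extensional judgments, even with the grammar-disjunction rule. In particular, triples over vectors of any bounded length have no complete While-rule. The case of length one is Theorem 29 of [9] (§6).

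§2 illustrates the results, §7 discusses related work, and §8 concludes. Deferred proofs are in Appendix A.

## 2 From Properties to Semantics

Every extensional property has a coarsest compositional semantics that determines it (Corollary 12). In this section, we use that corollary to identify the semantics for three kinds of verification task.

### 2.1 One Safety Property

Suppose that a framework only has to determine whether every program in a set satisfies the fixed triple $\{x=0\}\ \cdot\ \{x \text{ is even}\}$. This property is one bit of information. It is nonconstant and is determined by $\mathbf v$, so its coarsest compositional semantics is all of $\mathbf v$. Specializing a framework to one triple therefore saves nothing.

### 2.2 Termination

Now suppose that the bit is whether every program in the set halts on every input. It is determined by $\mathbf m$ but not by $\mathbf v$. Because $\mathbf m$ is not finer than $\mathbf r$, its coarsest compositional semantics is $\mathbf m$. This is strictly coarser than the semantics $\mathbf{vt}$ that [9] uses to handle nontermination.

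### 2.3 Unrealizability

A *specification* is a set $\Phi$ of state transformers, and a set of programs *realizes* $\Phi$ if one of its members computes a function in $\Phi$. Call $\Phi$ *example-based* if, over each finite set of variables, a partial computable function lies in $\Phi$ exactly when one of its finite subfunctions does.

Realizability of $\Phi$ is determined by $\mathbf v$ if and only if $\Phi$ is example-based. The "if" direction is immediate. For the converse, a singleton $\{f\}$ and the family of all finite subfunctions of $f$ are both definable by grammars (Lemma 4), and they have the same $\mathbf v$-denotation.

Hence, if $\Phi$ is not example-based, any compositional semantics that determines its realizability distinguishes all extensionally different terminating sets. The property in Example 1 is determined by $\mathbf r$ but not by $\mathbf v$, and $\mathbf r$ is not finer than $\mathbf m$. The answer to Example 1 is therefore exactly $\mathbf r$.

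## 3 Semantics of Sets of Programs

### 3.1 Inductively Defined Sets and Granularity

Statements are built from assignments, sequencing, conditionals, and while loops. Expressions are built from variables, $0$, $1$, $+$, and $-$. Guards are Boolean combinations of truth values and comparisons. A state maps each of countably many variables to an integer, and $[\![s]\!]$ is the partial function on states computed by a statement $s$. We omit the two reserved variables in which [9] stores the values of expressions, since statements neither depend on them nor change them.

A *set of programs* is a nonempty set of terms of one sort generated by a regular tree grammar. It mentions finitely many variables. For a set of statements $S$, let $[\![S]\!]=\{[\![s]\!] : s\in S\}$. We call $S$ *terminating* if all these functions are total. The nonterminal $N ::= 0 \mid N+1$ generates the numerals.

**Definition 2 (Semantics and Granularity [9]).** A *semantics* $A$ is any function on sets of programs. We write $B\preceq A$, and call $A$ *finer* than $B$, if $A(S)=A(T)$ implies $B(S)=B(T)$ for all sets of statements $S,T$. We write $A\simeq B$ if each is finer than the other. A semantics $A$ is *extensional* if $A\preceq\mathbf{aw}$, where $\mathbf{aw}(S)=[\![S]\!]$.

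We identify semantics that are related by $\simeq$. A yes/no property of sets is a semantics with two possible denotations.

### 3.2 Families and Machines

Let $X$ be a finite set of variables containing $x$, and let $D=\mathbb Z^X$. A state transformer *lives on* $X$ if it applies a partial function on $D$ to the variables in $X$ and leaves all other variables unchanged. We identify it with that partial function. Any finitely many sets of statements live on a common $X$, and each argument below fixes such an $X$.

A *family* is a set $F=\{f_n:n\in\mathbb N\}$ of partial functions on $D$ such that $(n,d)\mapsto f_n(d)$ is partial computable. If $[\![S]\!]$ lives on $X$, then it is a family, because the grammar of $S$ can be enumerated. We write $f\subseteq g$ if $g$ extends $f$. A *table* is a partial function with finite domain.

For a family $\{g_n\}$, let $g_{n,k}$ be the restriction of $g_n$ to those of the first $k$ elements of $D$ on which it halts within $k$ steps. These tables are computable from $(n,k)$. They start from $g_{n,0}=\emptyset$ and increase with union $g_n$.

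A *machine* $M$ is a deterministic Turing machine with a parameter $n\in\mathbb N$, an input in $D$, and an oracle $f$ that is a partial function on $D$. Queries are made one at a time, and a query outside the domain of $f$ makes the computation diverge. We write $M^f_n$ for the partial function on $D$ that it computes, and set

$$M[F]=\{M^f_n : f\in F,\ n\in\mathbb N\}.$$

If $F$ is a family, so is $M[F]$. A *test* is a machine without parameter or input, of which we observe only whether it halts.

## 4 Compositionality of Extensional Semantics

**Definition 3 (Compositionality [9]).** A semantics is *compositional* if, for every constructor $\alpha$, the denotation of $\alpha(C_1,\dots,C_k)$ is determined by the denotations of the $C_i$, and likewise for $C_1\cup C_2$.

Our lower bounds use compositionality only through *contexts*, which have a single hole. Below, $R$ is a set of statements and $b$ is a single guard:

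$$K ::= \square \mid K;R \mid R;K \mid \mathsf{if}\ b\ \mathsf{then}\ K\ \mathsf{else}\ R \mid \mathsf{if}\ b\ \mathsf{then}\ R\ \mathsf{else}\ K \mid \mathsf{while}\ b\ \mathsf{do}\ K$$

The minimality proofs of [9] put a hole inside a loop that feeds it a chosen sequence of inputs. We use the same device. However, those loops overwrite variables, and an arbitrary extensional property may notice the change. We need contexts that produce *exactly* a prescribed set of functions.

**Lemma 4 (Definability).** *From $X$ and a machine $M$, one can compute a context $K$ such that $[\![K[S]]\!]=M[[\![S]\!]]$ whenever $[\![S]\!]$ lives on $X$. Moreover, from a family $\{f_n\}$, one can compute a grammar for a set $\{s_n:n\in\mathbb N\}$ such that $[\![s_n]\!]=f_n$, where $s_n$ is obtained by placing the $n$th numeral at one position of a fixed statement.*

The idea is to use two extra variables as a reversible stack, whatever their initial contents, and to save the scratch variables on it. The proof is in Appendix A.1.

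An extensional semantics $A$ therefore induces an equivalence on families. We write $F\equiv G$ if $A(S)=A(T)$ for sets with $[\![S]\!]=F$ and $[\![T]\!]=G$.

**Proposition 5 (Contexts and Machines).** *For an extensional semantics $A$, the following are equivalent:*

1. *$A$ is compositional, up to $\simeq$.*
2. *$A(S)=A(T)$ implies $A(K[S])=A(K[T])$ for every context $K$.*
3. *Over every $X$, $F\equiv G$ implies $M[F]\equiv M[G]$ for every machine $M$.*

*Proof.* Induction on $K$ shows that (1) implies (2), and Lemma 4 shows that (2) implies (3).

Assume (3). Let a set of expressions or guards denote the set of functions that it computes. This is compositional on those sorts. For a statement constructor or a union of statements, replace the operands one at a time by operands with equal denotations. Replacing an expression or guard operand does not change the set of functions computed by the result.

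For a statement operand, choose $X$ to contain all variables involved. With the other operands fixed, the operation acts on families as a machine. For a constructor, the parameter selects one program from each other operand, and the machine interprets the constructor, querying the oracle to run the remaining operand. For a union, the parameter selects either the oracle or a program of the other operand. Now (3) applies. ∎

In [9], every semantics also carries the set of variables that occur in its argument. This convention does not affect our results. Suppose that $A$ is extensional and becomes compositional when paired with the variable set. Appending assignments $y:=y$ gives $S$ and $T$ the same variables without changing their functions, so $A$ itself satisfies (2).

For a compositional extensional $A$, write $G\le F$ if $F\cup G\equiv F$. We use four facts about this relation:

- $G\subseteq F$ implies $G\le F$.
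- It is transitive: if $H\le G\le F$, then $F\equiv F\cup G\equiv F\cup G\cup H\equiv F\cup H$.
- $F\equiv G$ if and only if $F\le G$ and $G\le F$.
- $G\le F$ implies $M[G]\le M[F]$, because $M[F\cup G]=M[F]\cup M[G]$.

## 5 The Gap Around Vector-State Semantics

We first define $\mathbf v$, $\mathbf m$, and $\mathbf r$ (§5.1). We then show that a compositional extensional semantics fails to refine one of them exactly when it satisfies one fixed equation (§5.2). The gap theorem follows by combining these equations (§5.3).

### 5.1 Three Compositional Semantics

**Definition 6 (Vector-State, Termination, and Realizability Semantics).** For families $F$ and $G$, write

- $G\le_{\mathbf v}F$ if every table contained in a member of $G$ is contained in a member of $F$;
- $G\le_{\mathbf m}F$ if every test that halts with every member of $F$ halts with every member of $G$;
- $G\le_{\mathbf r}F$ if every member of $G$ is contained in a member of $F$.

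Each of $\mathbf v,\mathbf m,\mathbf r$ gives $S$ and $T$ the same denotation exactly when $[\![S]\!]$ and $[\![T]\!]$ are below each other in the corresponding preorder.

A program maps one finite vector of states to another exactly when its function contains the corresponding table. Thus $\mathbf v$ is the vector-state semantics of [9]. Clearly $\mathbf v\preceq\mathbf r$.

**Lemma 7 (Basic Properties).** *The three semantics do not depend on the choice of $X$, and they are compositional. On terminating sets, $\mathbf m$ and $\mathbf r$ coincide with $\mathbf{aw}$.*

*Proof.* Enlarging $X$ replaces each $f$ by its product with an identity function. This preserves and reflects inclusion, and a query to either function can be answered by one query to the other. So the preorders are unchanged.

Each preorder is preserved by machines. For $\mathbf r$, $g\subseteq f$ implies $M_n^g\subseteq M_n^f$. For $\mathbf v$, a table in $M_n^g$ is computed using only a table in $g$, so it lies in $M_n^f$ for every $f$ that contains the latter. For $\mathbf m$, running a test $\tau$ with oracle $M_n^f$ amounts to running a test $\tau_n$ with oracle $f$. Thus $\tau$ halts with all of $M[F]$ exactly when every $\tau_n$ halts with all of $F$. Proposition 5 gives compositionality.

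Finally, let $F,G$ consist of total functions and let $g\in G\setminus F$. No member of $F$ contains $g$, so $G\not\le_{\mathbf r}F$. The test that searches for an input on which its oracle differs from $g$ halts with every member of $F$, but not with $g$. So $G\not\le_{\mathbf m}F$. ∎

### 5.2 Three Equations

Let $\Omega$ be the nowhere-defined function and $\mathrm{id}$ the identity. Let $\iota_k$ be the identity restricted to states with $x\le k$, and put

$$I=\{\iota_k:k\in\mathbb N\}=[\![\mathsf{while}\ N<x\ \mathsf{do}\ x:=x]\!].$$

The following equations concern fixed sets of state transformers, so they do not depend on $X$:

$$\text{(V)}\ \ \{\Omega\}\equiv\{\Omega,\mathrm{id}\}\qquad\quad \text{(M)}\ \ \{\mathrm{id}\}\equiv\{\Omega,\mathrm{id}\}\qquad\quad \text{(R)}\ \ I\equiv I\cup\{\mathrm{id}\}$$

In terms of $\le$, they say $\{\mathrm{id}\}\le\{\Omega\}$, $\{\Omega\}\le\{\mathrm{id}\}$, and $\{\mathrm{id}\}\le I$, respectively. Definition 6 gives the table below. For the middle row, note that a test that halts with an oracle also halts with every extension of that oracle.

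| | (V) | (M) | (R) |
|---|---|---|---|
| $\mathbf v$ | fails | holds | holds |
| $\mathbf m$ | holds | fails | holds |
| $\mathbf r$ | fails | holds | fails |

**Lemma 8 (One Equation per Semantics).** *Let $A$ be compositional and extensional. Then $\mathbf v\preceq A$ iff $A$ violates* (V), *$\mathbf m\preceq A$ iff $A$ violates* (M), *and $\mathbf r\preceq A$ iff $A$ violates* (R).

*Proof.* The forward directions follow from the table. For the converses, suppose that $A$ does not refine the semantics in question. Then there are families $F\equiv G$ such that $G$ is not below $F$ in the corresponding preorder. For every machine $M$, we have $M[G]\le M[F]$.

*Case $\mathbf v$.* Some table $\theta$ lies in a member of $G$ but in no member of $F$. Let $M$ query every argument of $\theta$, diverge if an answer disagrees with $\theta$, and otherwise return its input. Then $\mathrm{id}\in M[G]$ and $M[F]=\{\Omega\}$. Hence (V) holds.

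*Case $\mathbf m$.* Some test halts with every member of $F$ but not with every member of $G$. Let $M$ run this test and then return its input. Then $\Omega\in M[G]$ and $M[F]=\{\mathrm{id}\}$. Hence (M) holds.

*Case $\mathbf r$.* Some $g_n\in G$ lies in no member of $F$. On input $d$, let $M$ put $k=\max(d[x],0)$ and query every argument of $g_{n,k}$. It diverges on a disagreement and otherwise returns $d$. With oracle $g_n$, it computes $\mathrm{id}$. For $f\in F$, there is a largest $k$ with $g_{n,k}\subseteq f$, and with oracle $f$ the machine computes $\iota_k$. Thus $\mathrm{id}\in M[G]$ and $M[F]\subseteq I$. Hence (R) holds. ∎

The next lemma shows that two of the equations force every identification made by $\mathbf v$. Compositionality allows only finitely many substitutions, whereas $\mathbf v$ may identify sets that differ in infinitely many functions. We handle all of these functions at once, using the fact that a program can search through a grammar.

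**Lemma 9 (Collapse to Finite Vectors).** *If a compositional extensional semantics $A$ satisfies* (M) *and* (R), *then $A\preceq\mathbf v$.*

*Proof.* It suffices to show that $G\le_{\mathbf v}F$ implies $G\le F$. Write $G=\{g_n\}$ and $F=\{f_e\}$, and let $G^\circ=\{g_{n,k}:n,k\in\mathbb N\}$. We show that $G\le G^\circ\le F$.

Let $M_1$, with parameter $n$ and input $d$, search for the least $j$ with $d\in\operatorname{dom}g_{n,j}$. It then queries a state with $x=j$, ignores the answer, and returns $g_n(d)$. With oracle $\mathrm{id}$, it computes $g_n$. With oracle $\iota_k$, it computes $g_{n,k}$. By (R),

$$G=M_1[\{\mathrm{id}\}]\ \le\ M_1[I]=G^\circ .$$

Let $M_2$, with a parameter encoding $(n,k)$, first search by dovetailing for an index $e$ with $g_{n,k}\subseteq f_e$. This condition is semidecidable because $g_{n,k}$ is a table, and the search succeeds because $G\le_{\mathbf v}F$. The search uses neither the input nor the oracle, so $e$ depends only on $(n,k)$.

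If the input $d$ lies in $\operatorname{dom}g_{n,k}$, then $M_2$ returns $g_{n,k}(d)$. Otherwise it makes one query, ignores the answer, and runs $f_e$ on $d$. With oracle $\Omega$, it computes $g_{n,k}$. With oracle $\mathrm{id}$, it computes $f_e$. By (M),

$$G^\circ=M_2[\{\Omega\}]\ \le\ M_2[\{\mathrm{id}\}]\subseteq F. \qquad ∎$$

### 5.3 The Classification

**Theorem 10 (Gap Theorem).** *Every compositional extensional semantics $A$ satisfies*

$$A\simeq\bot,\qquad A\simeq\mathbf v,\qquad \mathbf m\preceq A,\qquad\text{or}\qquad \mathbf r\preceq A.$$

*Proof.* Suppose that $\mathbf m\not\preceq A$ and $\mathbf r\not\preceq A$. By Lemma 8, $A$ satisfies (M) and (R), so $A\preceq\mathbf v$ by Lemma 9. If $A$ violates (V), then $\mathbf v\preceq A$, and so $A\simeq\mathbf v$. Otherwise (V) and (M) give $\{\mathrm{id}\}\equiv\{\Omega\}$. Applying the context $S;\square$ gives $[\![S]\!]\equiv\{\Omega\}$ for every $S$, so $A$ is constant. ∎

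**Corollary 11 (Three Semantics for Terminating Sets).** *Restricted to terminating sets, every compositional extensional semantics is equivalent to exactly one of $\bot$, $\mathbf v$, and $\mathbf{aw}$.*

*Proof.* Combine Theorem 10 with Lemma 7. The three restrictions differ: $\mathbf v$ separates $\{x:=0\}$ from $\{x:=1\}$, but it identifies $S$ with $S\cup\{x:=y\}$ in Example 1. ∎

The next corollary drops extensionality for the semantics and keeps it only for the property being verified.

**Corollary 12 (Lower Bound for a Single Property).** *Let $O$ be an extensional semantics, for instance a yes/no property. Among all compositional semantics finer than $O$, extensional or not, there is a coarsest one, $\widehat O$. Moreover:*

1. *If $O$ is nonconstant and $O\preceq\mathbf v$, then $\widehat O\simeq\mathbf v$.*
2. *If $O\not\preceq\mathbf v$, then $\mathbf m\preceq\widehat O$ or $\mathbf r\preceq\widehat O$. In particular, $\widehat O$ separates any terminating sets $S,T$ with $[\![S]\!]\ne[\![T]\!]$.*

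*Proof.* Let $\widehat O(S)$ be the map $K\mapsto O(K[S])$ on contexts. This semantics is extensional and finer than $O$. Since contexts compose, it is compositional by Proposition 5. If $A$ is compositional and $O\preceq A$, then $A(S)$ determines every $A(K[S])$, and hence $\widehat O\preceq A$.

In (1), we obtain $\widehat O\preceq\mathbf v$. The table shows that $\mathbf v$ refines neither $\mathbf m$ nor $\mathbf r$, so Theorem 10 leaves only $\widehat O\simeq\mathbf v$. In (2), $\widehat O$ is neither $\bot$ nor $\mathbf v$, and Theorem 10 and Lemma 7 apply. ∎

On sets of statements, the minimality theorem for $\mathbf v$ [9, Theorem 22] is the instance of (1) in which $O$ records the outputs on every single input.

*The Neighbors of $\mathbf v$.* Let $\mathbf{vt}(S)=(\mathbf v(S),\mathbf m(S))$. Let $\mathbf{at}$ record the possible outcomes on each single input, divergence included. Then $\mathbf{at}\preceq\mathbf{vt}$, and $\mathbf{at}$ violates both (V) and (M). So $\widehat{\mathbf{at}}\simeq\mathbf{vt}$ by Lemma 8. Kim et al. prove that their divergence-aware vector-state semantics is the coarsest compositional semantics finer than $\mathbf{at}$ [9, Theorems 25 and 26], so it is equivalent to $\mathbf{vt}$.

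By the table, $\mathbf v$ and $\mathbf m$ are incomparable, and so are $\mathbf{vt}$ and $\mathbf r$. Theorem 10 now gives the solid edges of Fig. 1. Among compositional extensional semantics, $\mathbf v$ and $\mathbf m$ are the only minimal nonconstant ones, and every one strictly finer than $\mathbf v$ refines $\mathbf{vt}$ or $\mathbf r$.

### 5.4 Above the Gap

One might hope that Theorem 10 extends to a finite list, as it does on terminating sets. It does not extend even to a countable list.

**Theorem 13 (Continuum Many Semantics).** *For each $J\subseteq\mathbb N$, there are compositional extensional semantics $\mathbf m_J$ and $\mathbf r_J$ such that:*

1. *$\mathbf m\preceq\mathbf m_J\preceq\mathbf{vt}$, and hence $\mathbf r\not\preceq\mathbf m_J$.*
2. *$\mathbf r\preceq\mathbf r_J$ and $\mathbf m\not\preceq\mathbf r_J$.*
3. *Each of $\mathbf m_J\preceq\mathbf m_{J'}$ and $\mathbf r_J\preceq\mathbf r_{J'}$ holds exactly when $J'\subseteq J$.*

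Thus $\mathbf{vt}$ is immediately above one of its two components, while continuum many semantics separate it from the other. The semantics $\mathbf m_J$ and $\mathbf r_J$ ignore a difference caused by divergence only when that divergence can be enumerated using oracles selected by $J$. The proof is in Appendix A.2.

The gap is also visible in computational terms. Let $\mathrm{Eq}(A)$ be the problem of deciding, given grammars for $S$ and $T$, whether $A(S)=A(T)$.

**Theorem 14 (Cost of Crossing the Gap).** *The problems $\mathrm{Eq}(\mathbf v)$, $\mathrm{Eq}(\mathbf m)$, and $\mathrm{Eq}(\mathbf r)$ are complete for $\Pi^0_2$, $\Pi^0_3$, and $\Pi^0_4$, respectively. Each hardness result holds for every finer extensional semantics. Hence $\mathrm{Eq}(A)$ is $\Pi^0_3$-hard for every compositional extensional $A$ other than $\bot$ and $\mathbf v$.*

The proof is in Appendix A.3.

## 6 Compositional Hoare-Style Rules

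A logic induces a semantics $L$ that maps a set $C$ to the judgments $\varphi$ that are true of it, written $C\models\varphi$. We call the judgments *extensional* if $L$ is. As [9] observes, the grammar-disjunction rule $\mathsf{GrmDisj}$ gives a logic additional power, because a proof may split a set before decomposing it. We show that this power does not let a complete logic evade Theorem 10.

The following definition is modeled on [9, §6]. It grants the logic all sound compositional rules at once, together with all true facts about operands.

**Definition 15 (Compositional Derivation).** A *compositional derivation* is a well-founded tree of the following steps. Every set in it is a set of programs, and hence regular.

- *Constructor.* Infer $\alpha(C_1,\dots,C_k)\models\varphi$ from true judgments about the $C_i$, which need no derivation.
- *Structural.* Infer $C\models\varphi$ from derived judgments about $C$. Weakening and conjunction are examples.
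- $\mathsf{GrmDisj}$. Infer $C_1\cup C_2\models\varphi$ from derived judgments $C_1\models\varphi$ and $C_2\models\varphi$.

Each constructor or structural step must remain sound when the $C_i$, or $C$, are replaced by any sets of the same sort with the same variables. The judgments are *complete for* $\alpha$ if every true judgment about a set $\alpha(C_1,\dots,C_k)$ has a compositional derivation.

**Theorem 16 (Splitting Does Not Close the Gap).** *If extensional judgments are complete for sequencing, conditionals, and loops, then the semantics $L$ that they induce is compositional. Hence $L$ falls under one of the cases of Theorem 10.*

*Proof.* Fix one of the three constructors, with a single guard if it needs one. Write it as $\alpha(S_1,\dots,S_k)$, showing only its statement operands. Suppose that $L(S_i)=L(T_i)$ for all $i$ and that $\alpha(\vec S)\models\varphi$. We show that $\alpha(\vec T)\models\varphi$. By symmetry and Proposition 5(2), this suffices.

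We first rewrite the operands so that splitting cannot simplify them. Let $\pi:\mathbb N\to\mathbb N$ be a computable function that takes each value throughout arbitrarily long intervals. Write $[\![S_i]\!]=\{f^i_n:n\in\mathbb N\}$. Lemma 4 gives sets $S_i^*=\{s^i_n:n\in\mathbb N\}$ with $[\![s^i_n]\!]=f^i_{\pi(n)}$, whose members differ only in one numeral. Append a fixed sequence of assignments $y:=y$ to all programs in the $S_i^*$ and $T_i$, so that all of them have the same variables. By extensionality, this changes the truth of no judgment.

Let $C$ be an infinite regular subset of $S_i^*$. The state of a deterministic bottom-up tree automaton on the $n$th numeral is ultimately periodic in $n$. Hence $\{n:s^i_n\in C\}$ contains an infinite arithmetic progression, and $\pi$ takes every value on this progression. Therefore

$$[\![C]\!]=[\![S_i]\!]\quad\text{and}\quad L(C)=L(T_i). \tag{$*$}$$

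By extensionality, $\alpha(\vec S^*)\models\varphi$, so this judgment has a derivation. Every derived judgment in it concerns a subset of $\alpha(\vec S^*)$. Call such a subset *large* if it contains programs $\alpha(s^1_{n_1},\dots,s^k_{n_k})$ with $\min_i n_i$ arbitrarily large. We prove by induction that every judgment derived for a large set is true of $\alpha(\vec T)$.

- In a $\mathsf{GrmDisj}$ step, one of the two pieces is large, and the same judgment was derived for it.
- In a structural step, the premises are true of $\alpha(\vec T)$ by induction. That set has the same variables, so the conclusion is true of it.
- In a constructor step, each statement operand is an infinite regular subset of $S_i^*$, and the guard is unchanged. By $(*)$, the premises are true of the $T_i$, which have the same variables. So the conclusion is true of $\alpha(\vec T)$.

The set at the root is large, so $\alpha(\vec T)\models\varphi$. ∎

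**Corollary 17 (No While-Rule for Bounded Vectors).** *Fix $k\ge1$. Partial-correctness triples whose pre- and postconditions are arbitrary sets of vectors of length at most $k$ are not complete for loops, even with $\mathsf{GrmDisj}$.*

*Proof.* These triples induce the semantics $\mathbf v_k$ that records the tables with at most $k$ entries contained in members of the set. It is nonconstant, and $\mathbf v_k\preceq\mathbf v$.

Consider the functions $\mathbb Z\to\{0,1\}$ that vanish outside $\{0,\dots,k\}$, and divide them into two families according to the parity of their sum. The two families have the same tables with at most $k$ entries, but different tables with $k+1$ entries. So $\mathbf v_k\not\simeq\mathbf v$, and $\mathbf v_k$ is not compositional by Corollary 12(1).

Sequencing and conditionals preserve equality under $\mathbf v_k$, because running them on $k$ states runs each operand on at most $k$ states. If the triples were complete for loops, the proof of Theorem 16 would show that loops with a single guard preserve it too. This contradicts Proposition 5. ∎

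## 7 Related Work

*Semantics and Logics for Sets of Programs.* The closest work is that of Kim et al. [9], from which we take the language, granularity, compositionality, and the semantics $\mathbf v$, $\mathbf{vt}$, and $\mathbf{aw}$. Their Appendix D shows that, on terminating sets, $\mathbf{vt}$ coincides with $\mathbf{aw}$ and is strictly finer than $\mathbf v$. Corollary 11 shows that this jump is unavoidable for every compositional extensional refinement of $\mathbf v$. Their minimality results assume that a semantics determines all single-input behavior, whereas Corollary 12 needs only one nonconstant extensional property.

Unrealizability Logic [8, 11] introduced vector-state triples and $\mathsf{GrmDisj}$. Kim [7] proves that deciding whether a synthesis problem has a solution is $\Sigma^0_3$-complete. Theorem 14 concerns the comparison of two search spaces, and its lower bounds hold for whole classes of semantics.

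*Hierarchies of Congruences.* Roscoe [13, 14] shows that the coarsest models of CSP, within certain classes of observational models, form a forced initial sequence. His results are the nearest analogue of Theorem 10. The method of using contexts to turn an arbitrary identification into a fixed one appears there and in Böhm's separation theorem for the $\lambda$-calculus [2].

The preorders in Definition 6 are also of familiar kinds. The first two are may- and must-testing preorders [5], and the third is the usual lower ordering on sets. Our contribution is that, for grammar-defined sets of programs, they account for the entire bottom of the hierarchy.

*Rice-Style Theorems.* Corollary 12 resembles Rice's theorem [12], with a bound on information in place of undecidability. The use of finite approximations in Lemma 9 is reminiscent of the Myhill–Shepherdson theorem [10], but we do not assume that the semantics is effective. Giacobazzi et al. [6] show that the programs on which a nontrivial abstract domain is complete do not form a computably enumerable set. Baldan et al. [1] extend Rice's theorem to abstract semantics. Both works concern individual programs.

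*Borrowing Memory.* The stack in Appendix A.1 consists of the moves of the Calkin–Wilf tree [4]. Computing with memory that must be returned unchanged is the idea behind catalytic computation [3].

## 8 Conclusion

For grammar-defined sets of integer while-programs, the vector-state semantics is isolated among compositional extensional semantics. Below it there is only the constant semantics, and everything above it is fully program-aware on terminating sets. Splitting grammars does not give complete logics with extensional judgments any further options. A framework that needs an intermediate level of precision must therefore give up one of the hypotheses, for example by accepting incompleteness or by restricting the programming language.

## A Proofs

### A.1 Definability of Machines (Lemma 4)

*Simulating the Machine.* While-programs compute every partial computable function on integer tuples, using finitely many scratch variables that they initialize themselves [15]. Encode configurations of $M$ as integers. The following operations are partial computable:

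- $\mathit{start}(n,d)$ runs $M$ with parameter $n$ and input $d$ until it queries or halts, and returns that configuration.
- $\mathit{resume}(c,d)$ continues from a query configuration $c$ with answer $d$, until the next query or halt.
- $\mathit{asks}(c)$ is $1$ for a query configuration and $0$ otherwise.
- $\mathit{value}(c)$ is the query or the output in configuration $c$.

Let $K_0$ be the following context. Assignments that call these operations abbreviate while-programs, and $X$ stands for the tuple of its variables.

```
w := N;  w := start(w, X);  u := asks(w);
while u == 1 do {
    X := value(w);
    □;
    w := resume(w, X);  u := asks(w)
};
X := value(w)
```

It uses the variables $X\cup W$, where $W$ is finite, is disjoint from $X$, and contains $w$ and $u$. If $[\![s]\!]$ lives on $X$, then running $s$ preserves every variable outside $X$. So, when we choose the $n$th numeral and fill the hole with $s$, the resulting program computes $M_n^{[\![s]\!]}$ on $X$. Outside $X$, it changes only $W$.

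*A Reversible Stack.* Take two variables $p,q\notin X\cup W$, and suppose for now that both are positive. Define

$$\mathit{push}_0:\ \ p:=p+q\qquad\qquad \mathit{push}_1:\ \ q:=p+q.$$

Both operations keep $p$ and $q$ positive. After $\mathit{push}_0$ we have $q<p$, and after $\mathit{push}_1$ we have $p<q$. So the guard $q<p$ reveals the last bit pushed, and the corresponding subtraction undoes that push. The following statements save and restore an integer variable $z$ without using any further variable:

```
save(z):     if z < 0 then { z := 0 - z; push1 } else push0;
             push1;
             while 0 < z do { z := z - 1; push0 }

restore(z):  z := 0;
             while q < p do { p := p - q; z := z + 1 };
             q := q - p;
             if q < p then p := p - q else { q := q - p; z := 0 - z }
```

The first statement pushes a sign bit, a delimiter $1$, and $|z|$ zeros. The second pops exactly these bits and reconstructs $z$.

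To allow arbitrary initial values of $p$ and $q$, let $\mathit{enter}$ branch four ways on the guards $0<p$ and $0<q$. Each branch applies $z\mapsto1-z$ to whichever of $p,q$ are not positive, and then pushes two bits that identify the branch. Let $\mathit{leave}$ pop two bits by nested conditionals, and then apply $z\mapsto1-z$ to the variables that they identify. This undoes $\mathit{enter}$.

*The Context.* For $W=\{w_1,\dots,w_t\}$, let $K$ be

$$\mathit{enter};\ \mathit{save}(w_1);\dots;\mathit{save}(w_t);\ K_0;\ \mathit{restore}(w_t);\dots;\mathit{restore}(w_1);\ \mathit{leave}.$$

The filled context $K_0$ preserves $p$ and $q$. Hence the added code always terminates, does not touch $X$, and returns $W\cup\{p,q\}$ to their initial values. With the $n$th numeral and the statement $s$, the program therefore computes exactly the state transformer $M_n^{[\![s]\!]}$. The numeral is the only choice in $K$, so $[\![K[S]]\!]=M[[\![S]\!]]$.

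For the second claim, take the machine that computes $f_n(d)$ without queries, and fill the hole with $x:=x$. All the constructions are effective. ∎

### A.2 Continuum Many Semantics (Theorem 13)

We use a standard extension of the Friedberg–Muchnik theorem [16, Chapter VII]: there are computably enumerable (c.e.) sets $Z_0,Z_1,\ldots\subseteq\mathbb N$ such that no $Z_i$ is computable from finitely many of the others.

Call a set *$J$-enumerable* if it is c.e. relative to finitely many $Z_j$ with $j\in J$. Such sets are closed under finite unions. Because $Z_i$ is c.e., the choice of the sets gives

$$\mathbb N\setminus Z_i\ \text{is $J$-enumerable}\iff i\in J. \tag{$\dagger$}$$

Let $h_i$ be the identity restricted to states with $x\in Z_i$. It is partial computable.

*The Semantics $\mathbf m_J$.* Number the tests effectively. Let $\mathrm{May}(F)$ be the set of tests that halt with some member of $F$, and $\mathrm{Must}(F)$ the set of tests that halt with every member. Write $F\sim_J G$ if both of the following hold:

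- $\mathrm{Must}(F)=\mathrm{Must}(G)$.
- Some $J$-enumerable set $E$ of tests is disjoint from $\mathrm{Must}(F)$ and contains the symmetric difference of $\mathrm{May}(F)$ and $\mathrm{May}(G)$.

This is an equivalence relation. For transitivity, take the union of the two witnesses.

Let $M$ be a machine. As in Lemma 7, there is a computable map $(\tau,n)\mapsto\tau_n$ such that, for every family $H$,

$$\tau\in\mathrm{May}(M[H])\iff\exists n.\ \tau_n\in\mathrm{May}(H),$$

$$\tau\in\mathrm{Must}(M[H])\iff\forall n.\ \tau_n\in\mathrm{Must}(H).$$

So if $E$ witnesses $F\sim_JG$, then $\{\tau:\exists n.\ \tau_n\in E\}$ witnesses $M[F]\sim_JM[G]$. The same argument applies to the computable translations of tests, in both directions, between $X$ and a larger set of variables. Hence $\sim_J$ does not depend on $X$. By Proposition 5, its classes define a compositional extensional semantics $\mathbf m_J$.

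The first condition gives $\mathbf m\preceq\mathbf m_J$. A halting test makes finitely many queries, so $\mathbf v$ determines $\mathrm{May}$. Taking $E=\emptyset$ then gives $\mathbf m_J\preceq\mathbf{vt}$.

We claim that $\{h_i\}\sim_J\{h_i,\mathrm{id}\}$ exactly when $i\in J$. For both families, $\mathrm{Must}$ consists of the tests that halt with $h_i$. Their $\mathrm{May}$ sets differ precisely in the tests that halt with $\mathrm{id}$ after querying a state with $x\notin Z_i$. If $i\in J$, these tests form a witness.

Conversely, let $E$ be a witness. The test "query a state with $x=k$, then halt" lies in the difference if $k\notin Z_i$, and it lies in $\mathrm{Must}$ if $k\in Z_i$. So it belongs to $E$ exactly when $k\notin Z_i$, and $(\dagger)$ gives $i\in J$.

*The Semantics $\mathbf r_J$.* For partial computable $f$ and $g$, write $f\subseteq_J g$ if $f\subseteq g$ and $\operatorname{dom}g\setminus\operatorname{dom}f$ is $J$-enumerable. This relation is reflexive, transitive, and independent of $X$.

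If $f\subseteq_Jg$, then $M^f_n\subseteq_JM^g_n$. Indeed, the two domains differ in those inputs on which $M_n^g$ halts after querying a point of $\operatorname{dom}g\setminus\operatorname{dom}f$, and this set is $J$-enumerable.

Let $\mathbf r_J$ identify two families when every member of each is $\subseteq_J$ some member of the other. It is compositional by Proposition 5, and $\mathbf r\preceq\mathbf r_J$. Since $\Omega\subseteq_J\mathrm{id}$, it satisfies (M), so $\mathbf m\not\preceq\mathbf r_J$. It identifies $\{\mathrm{id}\}$ with $\{h_i,\mathrm{id}\}$ exactly when $h_i\subseteq_J\mathrm{id}$. By $(\dagger)$, this holds exactly when $i\in J$.

*The Order.* In both constructions, enlarging $J$ only adds identifications. In both, for each $i$, one fixed pair of families is identified exactly when $i\in J$. This proves (3). ∎

### A.3 Complexity of Comparing Denotations (Theorem 14)

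*Upper Bounds.* Let $G=\{g_n\}$ and $F=\{f_e\}$ be the families enumerated from two grammars.

- $G\le_{\mathbf v}F$ says $\forall n,k\ \exists e.\ g_{n,k}\subseteq f_e$. The inclusion is $\Sigma^0_1$, so the statement is $\Pi^0_2$.
- Membership of a test in $\mathrm{Must}(F)$ is $\Pi^0_2$. So $G\le_{\mathbf m}F$, which says $\mathrm{Must}(F)\subseteq\mathrm{Must}(G)$, is $\Pi^0_3$.
- $G\le_{\mathbf r}F$ says $\forall n\ \exists e.\ g_n\subseteq f_e$. The inclusion is $\Pi^0_2$, so the statement is $\Pi^0_4$.

*Lower Bounds.* Take $X=\{x\}$. Let $c_i$ be the constant function with value $i$, and let $H=\{c_i:i\in\mathbb N\}$. Given a sentence with a decidable matrix $P$, define a family $F=\{f_{ij}:i,j\in\mathbb N\}$ as follows.

- For $\forall i\,\exists j.\ P(i,j)$, let $f_{ij}=c_i$ if $P(i,j)$ holds, and let $f_{ij}=\Omega$ otherwise.
- For $\forall i\,\exists j\,\forall k.\ P(i,j,k)$, let $f_{ij}(z)=i$ if $P(i,j,k)$ holds for all $0\le k<z$, and let $f_{ij}(z)=-1$ otherwise.
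- For $\forall i\,\exists j\,\forall k\,\exists l.\ P(i,j,k,l)$, let $f_{ij}(z)=i$ if $\exists l.\ P(i,j,|z|,l)$, and let it be undefined otherwise.

By Lemma 4, we can compute grammars for $F$ and $F\cup H$. If the sentence is true, then $H\subseteq F$, so every extensional semantics identifies the two grammars.

Suppose instead that the sentence fails at $i$. In the first construction, no member of $F$ contains the table $\{0\mapsto i\}$, so $\mathbf v$ separates the grammars. In the second, all functions are total and $c_i\notin F$, so $\mathbf m$ separates them by Lemma 7. In the third, no member of $F$ contains $c_i$, so $\mathbf r$ separates them. In each case, every finer semantics separates them as well.

The last assertion of the theorem follows from Theorem 10. ∎
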